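# Order-optimal exploration at long horizons by a distributional dopamine circuit with fixed learning rates

Claude

*Autonomous unpublished manuscript*

An animal that learns by trial and error pays for every trial spent on an inferior action. With $A$ actions and $T\ge A$ trials, no learner can keep this cost, the regret, below order $\sqrt{AT}$ on all tasks[1]. The standard algorithms that attain this order normalize rewards by visit counts or by choice probabilities. A synapse with a fixed learning rate does neither. We ask whether a circuit made of such synapses can still explore at the optimal rate.

We study the cortico-basal ganglia model of Wang, Lynch and Halassa[2], in which dopamine carries a distribution of reward prediction errors (RPE)[3] and the cortex samples a random subset of synapses. Their main theorem bounds the regret of the model's normative theory by $\sqrt{600AT\log(AT)}$. We remove the logarithm without changing the theory, provided that $T$ exceeds both $A^{14}$ and an absolute constant. In this range our leading constant tends to $1/\sqrt2$ as $A$ grows. The parameters depend on $A$ and $T$, and the initial weights take both signs. We also prove that sampling is necessary: a two-armed circuit that always reads all of its synapses has worst-case regret $\Omega(T^{2/3})$.

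**Additional Details** The model was later built into a larger architecture[4], and we know of no earlier bound for it of order $\sqrt{AT}$. Unrestricted algorithms do reach this order[5]. The smallest published constant we know for general $A$ is that of the bound $\sqrt{2AT}$, which holds at all horizons and also for adversarial rewards[6]. For large $A$ and $T\ge A^{14}$, our bound for stochastic rewards is about half as large. Ensemble methods are related to the circuit[7], but they are not confined to fixed learning rates.

We use three known ideas. These are elimination in doubling rounds[8], an optimistic index of the form $(\text{reward sum}+b)/\text{count}$[9], and an analysis through the largest underestimate of the best arm[10]. The new step is to make a circuit with fixed learning rates carry out such a procedure.

Our result concerns what the normative theory can do with the best parameters. The weights are large and finely tuned, and we do not propose them as physiological values. We give no improvement for $T<A^{14}$, where the bound of [2] is within a factor $O(\sqrt{\log A})$ of optimal.

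**Model** Arm $a\in[A]$ gives independent, identically distributed rewards $r_{a,1},r_{a,2},\ldots\in[0,1]$ with mean $\mu_a$, independently across arms. Fix a best arm $*$, with mean $\mu^*$, and let $\Delta_a=\mu^*-\mu_a$. Let $n_a$ be the number of times arm $a$ has been chosen so far. The regret is $R_T=\mathbb E\sum_a\Delta_an_a$, evaluated after $T$ trials.

Each arm has $M$ synapses $v_{ai}$, with real initial weights $\bar v_{ai}$ and fixed learning rates $\eta_i\in(0,1]$. On each trial, each arm independently samples $K$ of its synapses uniformly without replacement and averages them into $\hat v_a$. An arm $\alpha\in\arg\max_a\hat v_a$ is chosen, with any rule for ties. Its reward $r$ updates all of its synapses by $v_{\alpha i}\leftarrow v_{\alpha i}+\eta_i(r-v_{\alpha i})$. After $n$ choices of arm $a$,

$$v_{ai}=(1-\eta_i)^n\bar v_{ai}+\sum_{s=1}^n\eta_i(1-\eta_i)^{n-s}r_{a,s}.\tag{1}$$

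The second term lies in $[0,1]$. We write

$$S_a(n)=\sum_{s\le n}r_{a,s},\qquad D_a(n)=S_a(n)-\mu_an,\qquad Y_a(n)=\mu^*n-S_a(n).$$

By Hoeffding's lemma[11], $\exp(\theta D_a(n)-\theta^2n/8)$ is a supermartingale for every real $\theta$. Its maximal inequality gives, for $x,y>0$,

$$\Pr\Big[\max_{s\le n}|D_a(s)|\ge x\Big]\le2e^{-2x^2/n},\qquad \Pr\big[\exists n:\ -D_a(n)\ge x+yn\big]\le e^{-8xy}.\tag{2}$$

All constants hidden in $O(\cdot)$ are absolute.

**Result** The first theorem matches the order of the lower bound at long horizons. The second shows that this is impossible without sampling.

**Theorem 1.** *There are absolute constants $C$ and $T_0$ with the following property. Let $A\ge2$ and $T\ge\max\{A^{14},T_0\}$. There are $M$, $K$, real initial weights common to all arms, and fixed learning rates, depending only on $A$ and $T$, such that on every task*

$$R_T\le\Big(\frac1{\sqrt2}+\frac{C}{(\log A)^{1/4}}\Big)\sqrt{AT}.$$

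*If every nonzero gap exceeds $C(\log A)^{5/4}\sqrt{A/T}$, the same circuit also satisfies*

$$R_T\le C\Big(A^4+\sum_{a:\Delta_a>0}\frac1{\Delta_a}\Big)\log T.$$

*One can take either $K=M-1$ with $M=O(AT^3)$, or $K=M/(8A)$ with a suitably large $M$.*

**Theorem 2.** *Let $A=2$ and $K=M$, and let $T$ exceed an absolute constant. For any $M$, initial weights and fixed learning rates, some task with rewards in $[0,1]$ has $R_T>T^{2/3}/200$.*

The proof of Theorem 1 treats the count $n_a$ as a position on a tape. Diverse learning rates let us assign an arbitrary bias to each position, and sampling occasionally adds a large jump to an arm's score. With these jumps, good arms follow a leader to higher biases while bad arms are left behind. Elimination alone would lose a factor $\sqrt{\log A}$, so we stop it early. One surviving arm then acts as a clock, whose score presents a falling threshold to the others. The first arm to clear this threshold at a long sequence of sample sizes is chosen on all remaining trials.

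**Programming the scores** Let $p=1/(8A)$.

**Lemma 3.** *Let $V>0$ and let $\beta(0),\ldots,\beta(T-1)$ be real. There is a circuit, identical across arms, that with probability at least $1-1/T$ chooses on all $T$ trials a maximizer of*

$$X_a=S_a(n_a)+\beta(n_a)+V\xi_a+e_a,\qquad |e_a|\le\tfrac14.\tag{3}$$

*Here the $\xi_a$ are fresh independent Bernoulli$(p)$ variables on each trial. One can take $K=M-1$ with $M=O(AT^3+VT^2)$, or $K=pM$ with a suitably large $M$.*

*Proof.* Let $\eta=1/(8T(T+V))$, and fix distinct rates $\eta_1,\ldots,\eta_T\in(0,1)$. The Vandermonde matrix $((1-\eta_j)^n)_{0\le n<T,\,j\le T}$ is invertible. Hence every sequence on $0\le n<T$ has the form $\sum_jc_j(1-\eta_j)^n$.

For $K=M-1$, let $M_0$ be the least multiple of $8A$ that is at least $\max\{AT^3,8(T+1)/\eta\}$. Take $M_0$ synapses of rate $\eta$. A fraction $p$ of them start at $-\eta M_0V$, and the rest start at $0$. Add $T$ *timers*, with rates $\eta_j$ and initial weights $c_j$ satisfying

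$$\sum_jc_j(1-\eta_j)^n=\eta M_0\beta(n)+p\eta M_0^2V(1-\eta)^n.$$

Each sample omits one synapse. The probability that a timer is ever omitted is at most $AT^2/M_0\le1/T$. When a timer is omitted, draw $\xi_a$ independently. Otherwise let $\xi_a$ indicate that the omitted synapse started at $-\eta M_0V$. By (1), $K\hat v_a/(\eta M_0)$ has the form (3), with

$$|e_a|\le\eta T^2+\eta TV+\frac{T+1}{\eta M_0}\le\frac14.$$

For $K=pM$, take $K=J^2$ for an integer $J$, and solve $\sum_jc_j(1-\eta_j)^n=\beta(n)$. Use $J$ copies of timer $j$, each starting at $\eta Kc_j/(pJ)$. All other synapses have rate $\eta$. One of them starts at $\eta KV$, and $\xi_a$ indicates that it is sampled. The rest start at $0$.

The number of sampled copies of each timer has mean $pJ$ and variance at most $pJ$. Timers make up at most a fraction $T/J$ of the sample. Thus $\hat v_a/\eta$ differs from $S_a(n_a)+\beta(n_a)+V\xi_a$ by at most $1/8$ plus a term that tends to zero in probability as $J\to\infty$, uniformly over histories. A union bound over the $AT$ samples finishes the proof. ∎

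From now on we analyze (3), with the errors clipped to $[-1/4,1/4]$. This changes the regret by at most $1$. We continue the process beyond trial $T$ with zero errors. We say that arm $a$ *flashes* when $\xi_a=1$, and that it occupies *cell* $n_a$.

**Parameters** Set

$$m=T/A,\qquad \kappa=2+\lceil(\log A)^{1/4}\rceil,\qquad w_r=(16A)^r\lceil500\log T\rceil,\qquad \ell=\lceil60A\log\kappa\rceil.$$

For the elimination phase, set

$$g_i=2^{i+1}w_3,\qquad d_i=\sqrt{\tfrac12g_i\log(2AT/g_i)}+w_1,\qquad \gamma_i=7d_i/g_i.$$

Let $I$ be the first index $i\ge0$ with $g_i\ge m/\kappa^6$. Put $\gamma=\gamma_I$ and $g=g_{I+1}$.

For the second phase, let $N_0=4g$ and $N_{j+1}=\lceil(1+\kappa^{-3})N_j\rceil$. Let $L$ be the first index with $N_L\ge\kappa^6m$. Set

$$b=\sqrt{m/8},\qquad z=\frac{\log A}{8b},\qquad \varepsilon=\frac1{\lceil\kappa\sqrt m\rceil},\qquad h(n)=\sqrt{\tfrac12n\log(2A^2)},$$

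$$\rho=(\gamma+z+\varepsilon)N_1+h(N_1)+\frac{\sqrt m}\kappa,\qquad Q=\Big\lceil\frac{2b+13\rho}{\varepsilon N_0}\Big\rceil+1,$$

$$W_j=2w_4(17Q)^j\quad(0\le j<L),\qquad W_L=64AW_{L-1}.$$

We have $\log A\le\kappa^4$, and each fixed power of $\kappa$ is $O(A)$. The assumption on $T$ gives $A^6\le T^{12/28}$ and $\sqrt m\ge T^{13/28}$. The square roots in $d_0,\ldots,d_I$ grow geometrically. For large $T_0$ it follows that $N_0=\Theta(m/\kappa^6)$, $N_L=\Theta(\kappa^6m)$, and

$$g_0+\sum_{i\le I}d_i+\rho=O\Big(\frac{\sqrt m}\kappa\Big),\qquad \gamma=O\Big(\frac{\kappa^5}{\sqrt m}\Big),\qquad h(n)=O(\kappa^2\sqrt n).\tag{4}$$

Also $Q=O(\kappa^7)$ and $L=O(\kappa^3\log\kappa)$. Since $\kappa^4=O(\log T)$, we get $(17Q)^L=T^{o(1)}$ and $W_L\le A^5T^{o(1)}$, uniformly in $A$. So for large $T_0$ and all $j<L$,

$$W_L+1\le\rho,\qquad N_j+W_j<N_{j+1},\qquad N_{j+1}+W_{j+1}\le(1+2\kappa^{-3})N_j.\tag{5}$$

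Let $U=10N_L$, $u=4(L+\ell+1)U$ and $V=10u$. Then $V=O(AT)$, which gives the claimed size of $M$. We give each cell a level and an offset, and define

$$\beta(n)=u\cdot\text{level}(n)+\text{offset}(n).$$

Cells below $g_0$ have level $11$ and offset $0$. For $0\le i\le I$, the following segments are laid out in order from cell $g_i$, with $B=11i$.

| Segment | Length | Level | Offset |
|---|---|---|---|
| gate | $w_0$ | $B$ | $0$ |
| lobby | $w_1$ | $B+10$ | $-2d_i-2w_1$ |
| lift | $w_2$ | $B+15$ | $0$ |
| run | up to cell $g_{i+1}-1$ (at least $w_3$) | $B+22$ | $0$ |

From cell $g$ the layout is as follows, with $B=11(I+1)$.

| Segment | Length | Level | Offset |
|---|---|---|---|
| door | $1$ | $B$ | $0$ |
| ramp | $\ell$ (at most $w_1$) | $B+9$ | $sU$ on its $s$-th cell |
| lift | $w_2$ | $B+15$ | $0$ |
| run | $w_3$ | $B+22$ | $0$ |
| clock | see below | $B+33$ | see below |
| hold | $w_1$ | $B+8$ | $0$ |
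| second lift | $w_2$ | $B+15$ | $0$ |
| buffer $j$, for $0\le j\le L$ | $W_j$, starting at cell $N_j$ | $B+23$ | $jU$ |
| sprint | all remaining cells | $B+50$ | $0$ |

The clock segment consists of one *sweep* for each $\lambda=1,1-\varepsilon,\ldots,0$, in that order. A sweep consists of *blocks* $j=0,\ldots,L$, of lengths $16AW_j$. Cell $n$ in block $j$ has offset

$$jU+\lambda(N_j-n)-b-3\rho\quad\text{if }j<L,\qquad (L-\tfrac12)U\quad\text{if }j=L.$$

The clock segment has length at most $\sqrt mA^6T^{o(1)}=o(g)$. For large $T_0$, the second lift therefore ends before cell $2g=N_0/2$.

Until an arm leaves buffer $L$, all counts are at most $2N_L$. The reward sum, offset and error then total less than $u/2$ in absolute value. Hence **a flash adds 10 to an arm's level, and a strictly higher level always wins**. In particular, an arm on a sprint cell is chosen without interruption until it reaches the next buffer. The first arm to leave buffer $L$, the *winner*, is chosen forever.

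**Controlling the flashes** Call a trial a *step* if no arm occupies a sprint cell. There are at most $3Ag\le T$ steps. Whether a trial is a step is determined by the past, so the flash vectors of successive steps are independent and identically distributed. Extend this sequence by independent copies.

Let $\mathcal E$ be the event that the following hold in every window of $s$ consecutive steps that starts among the first $T$ and has $Aw_0\le s\le T$:

- each arm flashes alone at least $s/(16A)$ times;
- each arm flashes at most $s/(4A)$ times;
- at least $s/2$ steps are *quiet*, meaning that no arm flashes.

A given arm flashes alone with probability at least $7p/8$, and a step is quiet with probability at least $7/8$. By Chernoff bounds, each requirement fails with probability at most $e^{-ps/13}\le T^{-4.8}$. A union bound gives $\Pr[\mathcal E^c]\le1/T$.

**Lemma 4.** *On $\mathcal E$, the following hold for $w_0\le w\le T/(16A)$.*

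*(a) Suppose an arm is in a stretch with at most $w$ non-sprint cells. Suppose that, during the next $16Aw$ steps, it is chosen whenever it flashes alone from that stretch. Then it leaves the stretch within those steps.*

*(b) Suppose all arms that can be chosen lie in one segment of length $w$ and constant bias, and each needs at least $w/2$ choices to leave. Then the first to leave is chosen at least once without flashing. At that moment its reward sum is within $1/2$ of the largest in the segment.*

*Proof.* In (a), the arm flashes alone at least $w$ times. In (b), some arm leaves within $Aw$ steps, during which it flashes at most $w/4$ times. The last claim follows from (3). ∎

We often use (a) as follows. Once a first arm enters a segment of length at least $w_{r+1}$, no arm can get beyond that segment in fewer than $w_{r+1}=16Aw_r$ steps. This leaves time for all arms in a preceding segment of length at most $w_r$ to follow, provided that their flashes win.

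**Elimination** An arm *passes* a gate if it ever leaves it.

**Lemma 5.** *On $\mathcal E$, for each $i\le I+1$, the arms that passed all earlier gates gather at cell $g_i$ before any of them moves on. For $i\le I$, let $S^{\max}$ be their largest reward sum at that time. Such an arm passes gate $i$ if $S_a(g_i)\ge S^{\max}-2d_i$, and only if $S_a(g_i)\ge S^{\max}-5d_i$.*

*Proof.* We use induction on $i$. All arms gather at $g_0$, because a flash there has level $10<11$.

Suppose the remaining arms have gathered at $g_i$, and let $B=11i$. Let $f$ be the first to leave the gate. By Lemma 4(b), its reward sum is then at least $S^{\max}-1/2$, so $S_f(g_i)\ge S^{\max}-5d_i$.

Consider the steps from then until some arm enters the lift. There are at least $w_1$ of them. Measure scores relative to $(B+10)u$. The score of $f$ is at least $S^{\max}-2d_i-2w_1-3/4$. Every lobby arm that does not flash has score at most

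$$S^{\max}+w_0+w_1-2d_i-2w_1+\tfrac14\le S^{\max}-2d_i-1.$$

A flashing gate arm has score between $S_a(g_i)-1/4$ and $S_a(g_i)+w_0+1/4$. If $S_a(g_i)\ge S^{\max}-2d_i$, it therefore passes by Lemma 4(a). Conversely, a gate arm chosen in this period must flash and match the score of $f$. This requires $S_a(g_i)\ge S^{\max}-2d_i-3w_1\ge S^{\max}-5d_i$.

All cells from the lift onward have level at least $B+11$. So once an arm enters the lift, the arms still in the gate are never chosen again. Lobby flashes have level $B+20>B+15$, and lift flashes have level $B+25>B+22$. Two applications of Lemma 4(a) bring all passing arms to the run by the time any arm leaves it. A flash at cell $g_{i+1}$ has level $B+21<B+22$, so they gather there. ∎

Let $\mathcal H_i$ be the event that $|D_a(g_i)|\le d_i$ for all $a$, and let $\mathcal H=\bigcap_{i\le I}\mathcal H_i$. By (2), $\Pr[\mathcal H_i^c]\le g_i/T$. On $\mathcal E\cap\mathcal H_0\cap\cdots\cap\mathcal H_i$, Lemma 5 shows that arm $*$ passes gate $i$ and that every passing arm has gap at most $\gamma_i$.

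Put $\gamma_{-1}=1$. If $\mathcal E$ and all $\mathcal H_{i'}$ with $i'<i$ hold, an arm stopped at gate $i$ has

$$\Delta_an_a\le2g_i\gamma_{i-1}=O(\sqrt m/\kappa).\tag{6}$$

Call the arms that reach the door *finalists*, and let $F$ be their number. On $\mathcal E\cap\mathcal H$ they include arm $*$, and their gaps are at most $\gamma$.

**Choosing the clock** Consider the moment when a finalist first enters the lift after the ramp. Call the finalists still at the door *reserves*, and the others *workers*.

**Lemma 6.** *On $\mathcal E$, all workers reach buffer $0$ before any leaves it. If there is a reserve, then some reserve enters the clock segment while all workers are in buffer $0$ and all other reserves are at the door or on the run. Moreover,*

$$\Pr[\mathcal E,\ *\text{ is a reserve}]\le\kappa^{-6},\qquad \mathbb E\big[F\,\mathbf 1\{\mathcal E,\text{ no reserve}\}\big]\le\kappa^{31}+1.\tag{7}$$

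*Proof.* Measure levels relative to $B=11(I+1)$. By Lemma 4(a), all workers follow the first one to the lift and then to the run. A flash has level $10$ at the door and $18$ in the hold. Neither wins while a worker is on the run or in the clock segment. So all workers gather on the first cell of the hold, with the reserves still at the door.

Leaving the hold takes at least $w_1$ steps. If there is a reserve, one leaves the door within those steps, since $10>8$. Now consider three pairs of segments:

1. the ramp and the hold;
2. the lift and the second lift;
3. the run and buffer $0$.

Once an arm enters the second pair, no arm leaves the door. Flashes in the first pair have level at least $18>15$, so that pair empties within $w_2$ steps. Once an arm enters the third pair, flashes in the second have level $25>23$, so the second pair empties within $w_3$ steps. Flashes on the run have level $32>23$. So if there is a reserve, one enters the clock segment within $w_4$ further steps. Since $w_3+w_4<W_0$, no worker has left buffer $0$ by then.

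For (7), condition on the history through the step at which the first finalist leaves the door. This determines $F$, and later flashes are independent of it. Any finalist that flashes alone in the next $\ell$ steps becomes a worker. Arm $*$ fails to do so with probability at most $e^{-7p\ell/8}\le\kappa^{-6}$.

Each quiet step advances an arm that is furthest along the ramp. So there is a reserve if the next $2\ell$ steps include $\ell$ quiet ones and some finalist at the door does not flash in any of the $2\ell$ steps. The first condition fails with probability at most $e^{-9\ell/16}\le e^{-A}$. The second fails with probability $(1-q)^{F-1}$, where $q=(1-p)^{2\ell}\ge e^{-4p\ell}\ge\kappa^{-31}$. Finally, $Fe^{-A}\le1$ and $F(1-q)^{F-1}\le1/q$. ∎

**The race** Define the largest underestimate of the best arm by

$$Z=\sup_{n\ge1}\Big(\mu^*-\frac{S_*(n)+b}{n}\Big)_+.$$

Then $Z\le\mu^*$. By (2), $\Pr[Z>y]\le e^{-8by}$, so $\mathbb EZ\le1/(8b)$.

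Let $\mathcal G$ be the event that $Z\le z$ and that $\max_{s\le n}|D_a(s)|\le h(n)$ for all $a$ and all $n\in\{N_1,2N_L,T\}$. By (2), $\Pr[\mathcal G^c]\le4/A$. On $\mathcal E\cap\mathcal H\cap\mathcal G$,

$$|Y_a(n)|\le\rho\ \text{ for all finalists }a\text{ and }n\le N_1,\qquad (Z+\varepsilon)N_1\le\rho.\tag{8}$$

**Lemma 7.** *Assume $\mathcal E\cap\mathcal H\cap\mathcal G$.*

*(a) If there is no reserve, the winner has gap $O(1/(\kappa\sqrt m))$.*

*(b) Suppose there is a reserve and arm $*$ is a worker. Then no reserve's count exceeds $N_0$. Every worker that leaves a buffer $j<L$ satisfies*

$$Y_a(N_j)\le b+5\rho+(Z+\varepsilon)N_j.\tag{9}$$

*The winner has gap at most $Z+O(1/(\kappa\sqrt m))$.*

*Proof.* (a) Consider the $W_L/2=32AW_{L-1}$ steps after an arm first enters buffer $L$. The earlier buffers have at most $2W_{L-1}$ cells in total. By Lemma 4(a), all finalists reach buffer $L$ during these steps. None uses more than half of that buffer. By Lemma 4(b), the winner $a$ has $S_a(N_L)+W_L\ge S_*(N_L)-1/2$. Hence $\Delta_aN_L\le2h(2N_L)+\rho$, and (4) gives the claim.

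(b) Let $c$ be the first reserve to enter the clock segment. While it is there, no other reserve is chosen, because their flashes have level at most $B+32$. Workers can be chosen only when they flash, and $c$ is chosen on every quiet step. Block $j$ therefore lasts between $16AW_j$ and $32AW_j$ steps.

During block $j$, the offsets have three consequences.

- A worker in a buffer below $j$ is never chosen.
- A worker in a buffer above $j$ is chosen on at most $8W_j$ steps.
- If $j=L$, a worker in buffer $L$ is chosen whenever it flashes alone.

For the first and third, note that reward sums are at most $2N_L$, that $S_c\le N_L$, and that $b+3\rho\le N_L$, whereas $U=10N_L$. The second is the bound on flashes in $\mathcal E$.

For $j<L$, suppose a worker $a$ flashes at cell $n'$ of buffer $j$ while $c$ is at cell $n$ of block $j$. Up to a total error of $1/2$, its score minus the unflashed score of $c$ is

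$$S_a(n')-S_c(n)-\lambda(N_j-n)+b+3\rho.\tag{10}$$

Consider the first sweep with $\lambda\le\mu^*-Z$. It has $\lambda\ge\mu^*-Z-\varepsilon$. By the definition of $Z$, $S_*(n')\ge\lambda N_j-b$. By (8), $S_c(n)-\lambda n\le2\rho$. So (10) is at least $\rho\ge1$ for arm $*$. By Lemma 4(a) and induction on $j$, arm $*$ is beyond buffer $j$ by the end of block $j$, unless another arm has already won. Thus a winner appears before this sweep ends, and no reserve's count exceeds $N_0$. Every sweep that is reached has $\lambda\ge\mu^*-Z-\varepsilon$.

Conversely, suppose worker $a$ is chosen in buffer $j<L$ during a block $j$. Then (10) is at least $-1/2$. Using $S_a(n')\le S_a(N_j)+W_j$, (5) and (8), we obtain

$$Y_a(N_j)\le b+5\rho+(\mu^*-\lambda)(N_j-n).\tag{11}$$

This implies (9). It remains to show that a worker cannot leave buffer $j$ without being chosen in it during some block $j$.

For $j=0$ this follows from the first consequence above. Also, (11) with $j=0$, together with (8) and $n\le N_0/2$, gives $\lambda\le\mu^*+2(b+6\rho)/N_0$. Every sweep that is reached has $\lambda\ge\mu^*-\rho/N_0$. Hence there are at most $Q$ sweeps during which any worker is beyond buffer $0$. For $1\le j<L$, the blocks below $j$ advance a worker in buffer $j$ by at most

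$$8Q\sum_{i<j}W_i\le16QW_{j-1}<W_j$$

cells in total. Blocks above $j$ do not advance it. This proves (9).

The winner $a$ leaves buffer $L-1$. By (9),

$$\Delta_a\le Z+\varepsilon+\frac{b+5\rho+h(2N_L)}{N_{L-1}}=Z+O\Big(\frac1{\kappa\sqrt m}\Big).\qquad∎$$

**Proof of Theorem 1** Counts are now evaluated after trial $T$. Recall that $A\sqrt m=T/\sqrt m=\sqrt{AT}$. Each of the following events contributes $O(\sqrt{AT}/\kappa)$ to the regret.

1. *$\mathcal E$ fails.* The contribution is at most $1$.
2. *$\mathcal E$ holds and $\mathcal H$ fails.* Let $i$ be the first index at which $\mathcal H_i$ fails. Arms stopped at earlier gates satisfy (6). All other arms have gap at most $\gamma_{i-1}$, so they contribute at most $\sum_i(g_i/T)\,T\gamma_{i-1}=O(\sqrt m/\kappa)$.
3. *$\mathcal E\cap\mathcal H$ holds, and either $\mathcal G$ fails or arm $*$ is a reserve.* Stopped arms satisfy (6). By (7), finalists contribute at most $T\gamma(4/A+\kappa^{-6})$.
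4. *$\mathcal E\cap\mathcal H\cap\mathcal G$ holds and there is no reserve.* Stopped arms satisfy (6), and Lemma 7(a) covers the winner. Each other finalist costs at most $2N_L\gamma=O(\kappa^{11}\sqrt m)$. By (7), their total contribution is $O(\kappa^{42}\sqrt m)$.

On the remaining event, Lemma 7(b) applies. Write

$$\sum_a\Delta_an_a=\sum_aY_a(n_a)+\sum_aD_a(n_a).$$

The last sum is a martingale at time $T$, with increments of conditional variance at most $1/4$. Its expected absolute value is at most $\sqrt T/2=O(\sqrt{AT}/\kappa)$. It remains to bound the terms $Y_a(n_a)$.

By (6) and (8), stopped arms, reserves, and workers that have not left buffer $0$ each have $Y_a(n_a)\le O(\sqrt m/\kappa)$. The winner has

$$Y_a(n_a)\le\Delta_an_a+h(T)\le Zn_a+O(\sqrt{AT}/\kappa).$$

Call an arm *regular* if, for every $j<L$ and every $n$ with $N_j\le n\le(1+2\kappa^{-3})N_j$,

$$|D_a(N_j)|\le\kappa\sqrt{N_j}\qquad\text{and}\qquad|D_a(n)-D_a(N_j)|\le\sqrt{N_j}/\kappa.$$

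By (2), an arm is irregular with probability at most $4Le^{-\kappa}$. A worker other than the winner has $Y_a(n_a)\le2N_L\gamma+h(2N_L)=O(\kappa^{11}\sqrt m)$. Irregular workers other than the winner therefore contribute $O(Le^{-\kappa}\kappa^{11}\sqrt{AT})=O(\sqrt{AT}/\kappa)$ in expectation.

For each remaining worker, let $j<L$ be the last buffer it has left. By (5), $N_j\le n_a\le(1+2\kappa^{-3})N_j$. Regularity and the identity $\Delta_aN_j=Y_a(N_j)+D_a(N_j)$ give

$$Y_a(n_a)\le Y_a(N_j)+2\kappa^{-3}\Delta_aN_j+\frac{\sqrt{N_j}}\kappa\le(1+2\kappa^{-3})\,Y_a(N_j)+\frac{2\sqrt{n_a}}\kappa.$$

Apply (9) and sum over all arms, using $\sum_an_a=T$ and $\sum_a\sqrt{n_a}\le\sqrt{AT}$. Taking expectations,

$$R_T\le(1+2\kappa^{-3})\Big(Ab+\frac T{8b}\Big)+O\Big(\frac{\sqrt{AT}}\kappa\Big)=\Big(\frac1{\sqrt2}+O\Big(\frac1\kappa\Big)\Big)\sqrt{AT}.$$

This is the first bound.

For the second, (4) shows that every nonzero gap exceeds $\gamma$ when $C$ is large enough. Given a suboptimal arm $a$, let $i\le I$ be the first index with $\gamma_i<\Delta_a$. Then

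$$g_i=O\big(w_3+w_1/\Delta_a+(\log T)/\Delta_a^2\big).$$

The arm passes gate $i$ only if one of $\mathcal E,\mathcal H_0,\ldots,\mathcal H_i$ fails, which has probability at most $(1+2g_i)/T$. Hence $\mathbb En_a\le4g_i+1$, and

$$\Delta_a\mathbb En_a=O\big((A^3+1/\Delta_a)\log T\big).$$

Summing over $a$ completes the proof. ∎

**Proof of Theorem 2** When $K=M$, (1) shows that the score of arm $a$ at count $n$ is

$$\beta_a(n)+\sum_{j<n}c_jr_{a,n-j},\qquad c_j=\frac1M\sum_i\eta_i(1-\eta_i)^j\ge0,$$

where $\beta_a$ is deterministic and $c_0>0$. Put

$$H=\lfloor T/2\rfloor,\qquad G(n)=\sum_{j<n}c_j,\qquad\psi_a(\mu)=\min_{0\le n\le H}\{\beta_a(n)+\mu G(n)\}.$$

Each $\psi_a$ is concave.

We use a blocking argument. Let $s\le H$. Suppose one arm's score at some count $n\le H$ is strictly below the other arm's scores at all counts less than $s$. Then the other arm is chosen at least $s$ times. Otherwise the first arm never moves beyond count $n$, and the two counts sum to less than $T$.

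Suppose that the regret is at most $R=T^{2/3}/200$ on every task. Let $\Delta=30R/T$, and take $T$ large. Blocking with constant rewards gives

$$\psi_a(\mu)\le\psi_{a'}(\mu')\qquad\text{for }a\ne a'\text{ and }\mu,\mu'\in[0,1]\text{ with }\mu'\ge\mu+\Delta,\tag{12}$$

since otherwise the regret would be at least $\Delta H>R$. Blocking with the constant rewards $(0,1/8)$ gives a count $k\le9R$ with $\beta_1(k)\le\psi_2(1/8)$. By (12),

$$\psi_1(3/8)\le\beta_1(k)+\tfrac38G(k)\le\psi_1(1/4)+\tfrac38G(k).$$

Let $n$ attain the minimum in $\psi_1(\mu_0)$, where $\mu_0=1/2-2\Delta\ge3/8$. Then $G(n)$ is a supergradient of $\psi_1$ at $\mu_0$, so concavity gives $G(n)\le3G(k)$. By (12), $\psi_1(\mu_0)\le\psi_2(1/2-\Delta)$.

Suppose first that $n=0$. Then $\beta_1(0)\le\beta_2(0)$. With constant rewards of at least $3/4$, both arms have scores strictly above $\beta_1(0)$ at counts $1,\ldots,H$. The arm chosen first is therefore kept for $H$ trials. That first choice does not depend on the task. So one of the tasks $(3/4,1)$ and $(1,3/4)$ has regret at least $H/8>R$, a contradiction.

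Suppose now that $n\ge1$. Then $G(\min\{n,k\})\ge G(n)/3>0$, and the Cauchy–Schwarz inequality gives

$$\sigma^2:=\sum_{j<n}c_j^2\ge\frac{G(n)^2}{81R}.$$

Let arm 1 be Bernoulli$(1/2)$, and let arm 2 pay the constant $1/2-\Delta$. The score of arm 1 at count $n$ is $\psi_1(\mu_0)+2\Delta G(n)+\Xi/2$, where $\Xi$ is the sum of $c_0,\ldots,c_{n-1}$ with independent uniform signs. Since $\mathbb E\Xi^4\le3\sigma^4$, symmetry and the Paley–Zygmund inequality give $\Pr[\Xi\le-\sigma/2]\ge3/32$. Also,

$$\frac\sigma4\ge\frac{G(n)}{36\sqrt R}>2\Delta G(n),$$

because $R^{3/2}<T/2160$. So with probability at least $3/32$, this score is strictly below $\psi_2(1/2-\Delta)$, and arm 2 is chosen at least $H$ times. The regret is then at least $3\Delta H/32>R$, again a contradiction. ∎

---

[1] Auer et al., "Gambling in a rigged casino: The adversarial multi-armed bandit problem" (1995).

[2] Wang, Lynch and Halassa, "The contribution of distributional activities of dopamine in the exploration" (2023).

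[3] Dabney et al., "A distributional code for value in dopamine-based reinforcement learning" (2020).

[4] Wang, Lynch and Halassa, "The neural basis for uncertainty processing in hierarchical decision making" (2025).

[5] Audibert and Bubeck, "Minimax policies for adversarial and stochastic bandits" (2009); Ménard and Garivier, "A minimax and asymptotically optimal algorithm for stochastic bandits" (2017).

[6] Lattimore and Szepesvári, "An information-theoretic approach to minimax regret in partial monitoring" (2019); Zimmert and Lattimore, "Connections between mirror descent, Thompson sampling and the information ratio" (2019).

[7] Lu and Van Roy, "Ensemble sampling" (2017); Cassel and Rosenberg, "Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning" (2026), arXiv:2606.20107.

[8] Even-Dar et al., "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems" (2006); Auer and Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem" (2010).

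[9] Zhou, Li and Wang, "The greedy advantage in finite-horizon bandits" (2026), arXiv:2607.29375. That paper studies this index through its running minimum and identifies the trade-off between a cost of about $b$ per arm and the risk of abandoning the best arm.

[10] Lattimore and Szepesvári, *Bandit Algorithms* (2020), Chapter 9.

[11] Hoeffding, "Probability inequalities for sums of bounded random variables" (1963).
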